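# Optimal Contraction Rates and Heavy-Tailed Guarantees for Optimal $k$-Thresholding Algorithms in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed optimal $k$-thresholding (ROT) and its pursuit version (ROTP) recover a $k$-sparse vector in $\mathbb R^n$ from $m$ linear measurements. For sub-Gaussian matrices, the known contraction factor of both algorithms is of order $\beta=\sqrt{k\log(en/k)/m}$. For a fixed support, this paper lowers it to order $\sqrt{k/m}+\beta^{3/2}$ for ROT and $\sqrt{k/m}+\beta^{2}$ for ROTP. Matching lower bounds for Gaussian matrices show that both factors are optimal up to constants. The range of admissible step sizes is also enlarged. Furthermore, ROTP is shown to contract at rate $O(\beta)$ for matrices whose entries have only finitely many moments, including cases in which the restricted isometry property requires polynomially more measurements.

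## I. Introduction

Compressed sensing [1], [2] asks for a $k$-sparse signal $x^\star\in\mathbb R^n$ given the measurements
$$y=Ax^\star+\nu,$$
where $A\in\mathbb R^{m\times n}$, $m\le n$, and $\nu$ is noise. Thresholding methods approach this task by reducing $\|y-Ax\|_2$ over $k$-sparse vectors. Iterative hard thresholding (IHT) [3] follows a gradient step with the operator $\mathcal H_k$, which keeps $k$ entries of largest magnitude. Hard thresholding pursuit [4] adds a least squares step.

Zhao [5] proposed to let the residual decide which entries are kept. With $\mathcal W=\{w\in[0,1]^n:\sum_jw_j=k\}$, a step size $\eta$, and the entrywise product $\odot$, his relaxed scheme computes
$$u^p=x^p+\eta A^T(y-Ax^p),\quad w^p\in\arg\min_{w\in\mathcal W}\|y-A(u^p\odot w)\|_2,\quad v^p=\mathcal H_k(u^p\odot w^p).\tag{1}$$
ROT sets $x^{p+1}=v^p$. ROTP takes for $x^{p+1}$ the least squares solution on $\operatorname{supp}v^p$.

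Zhao proved that both algorithms converge under the restricted isometry property (RIP) with $\delta_{3k}\le1/5$. Zhao and Luo [6] treated repeated compression steps. Newton-type, partial gradient and heavy-ball variants were analyzed in [7]–[9]. All these guarantees rest on two-sided restricted isometry constants, which for Gaussian matrices are of order
$$\beta=\sqrt{kL/m},\qquad L=\log(en/k).$$
In the spirit of the time-data tradeoffs of Oymak, Recht and Soltanolkotabi [10], Xu and Zhang [11] studied ROT and ROTP under sub-Gaussian measurements with $\eta m\le1$. Their contraction factors are of order $\beta$ at $\eta=1/m$, and are below one only if $\eta m>3/4$. To our knowledge, no rate of smaller order and no lower bound on the rate has been published for these algorithms.

This paper determines the order of the best contraction factor for a fixed support. At $\eta=1/m$ the results are as follows, up to constants.

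| Setting | Xu and Zhang [11] | This paper |
|---|---|---|
| ROT, sub-Gaussian | $\beta$ | $\sqrt{k/m}+\beta^{3/2}$ (optimal) |
| ROTP, sub-Gaussian | $\beta$ | $\sqrt{k/m}+\beta^{2}$ (optimal) |
| ROTP, i.i.d. entries with $q>4$ moments, $n=o(m^{q/2-1})$ | not covered | $\beta$ |

In the sub-Gaussian case we also obtain convergence of ROT for $C\beta\le\eta m\le1$, and of ROTP for $C\beta\le\eta m\le c/\beta^2$.

Fixed-signal guarantees for a graded form of hard thresholding pursuit appear in [12]. For convex programs, Lecué and Mendelson [13] and Oliveira [14] showed that lower isometry bounds and column norm bounds suffice under heavy tails. Foucart and Lecué [15] handled sub-exponential matrices by modifying IHT. Our heavy-tailed result leaves ROTP unchanged.

Section II collects definitions and facts. Section III gives the convergence theorems, Section IV gives the lower bounds, and Section V concludes. Complete proofs are in the appendices.

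## II. Preliminaries

### A. Useful definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms. For an index set $T$ with complement $\bar T$, the vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. The submatrix of $M$ on $T\times T'$ is $M_{TT'}$. Put $\|x\|_{(k)}=\max_{|T|\le k}\|x_T\|$ and
$$\Phi=\frac A{\sqrt m},\quad \bar y=\frac y{\sqrt m},\quad\bar\nu=\frac\nu{\sqrt m},\quad\sigma=\|\bar\nu\|,\quad G=\Phi^T\Phi,\quad E=G-I,\quad\tau=\eta m.$$
The columns of $\Phi$ are $\phi_j$.

We call $A$ *sub-Gaussian* if its rows are independent, centered and isotropic, with sub-Gaussian norm at most $K$. This is the model of [11]. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $K$, or on the moment parameters $q,B$ introduced below. We assume throughout that
$$CkL\le m\le n$$
with $C$ sufficiently large. For a confidence parameter $t\in[k,kL]$, put $\alpha=\sqrt{t/m}\le\beta$.

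Fix sets $S\subseteq S_0$, independently of $A$, with $|S|=k$ and $|S_0|\le2k$. We assume $\operatorname{supp}x^\star\subseteq S$, and that $x^0$ is $k$-sparse with support in $S_0$. Our upper bounds hold simultaneously for all such $x^\star$ and $x^0$, all noise vectors, and all choices of minimizers and ties in (1).

### B. Useful facts

**Fact 1** ([16, Thm. 4.6.1]). If $A$ is sub-Gaussian and $|T|=\ell$, then with probability at least $1-2e^{-s}$,
$$\|E_{TT}\|\le C\max\Big\{\sqrt{(\ell+s)/m},\ (\ell+s)/m\Big\}.$$

**Fact 2.** Let $X_1,\dots,X_m\in\mathbb R^\ell$ be i.i.d., centered and isotropic, with $\sup_{\|v\|=1}\mathbf E|\langle X_1,v\rangle|^q\le B$ for some $q>4$. Let $\Sigma=\frac1m\sum_iX_iX_i^T$.

**a)** ([14, Thm. 3.1]) With probability at least $1-2e^{-s}$, $\lambda_{\min}(\Sigma)\ge1-C\sqrt{(\ell+s)/m}$.

**b)** ([17, Cor. 2]) If $m\ge2\ell$, then with probability at least $1-1/\ell$,
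$$\|\Sigma-I\|\le C\Big(\max_i\|X_i\|^2/m+\sqrt{\ell/m}\Big).$$

**Fact 3** (Fuk–Nagaev inequality, [18]). Let $Y_1,\dots,Y_N$ be i.i.d. with $\mathbf EY_1^2=1$ and $\mathbf E|Y_1|^q\le B$, where $q>4$. For $s>0$,
$$\mathbf P\Big(\sum_iY_i^2\ge N+s\Big)\le CNs^{-q/2}+e^{-cs^2/N}.$$

**Fact 4** ([16, Thm. 8.3.23] and the bounded differences inequality). Take $N$ i.i.d. points and a class of sets of VC dimension $V$. With probability at least $1-e^{-s}$, the empirical frequency of every set in the class is within $C\sqrt{(V+s)/N}$ of its probability. For intersections of three half-spaces in $\mathbb R^m$, one has $V\le Cm$ [19].

## III. Theoretical Guarantees

We begin with three lemmas. The first separates the isometry defect on the fixed support from the larger defect on arbitrary supports.

**Lemma 1.** Let $A$ be sub-Gaussian. There is a constant $C_0$ such that, for $\epsilon=C_0\alpha$ and $\theta=C_0\beta\le1/4$, with probability at least $1-6e^{-t}$,
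$$\|E_{S_0S_0}\|\le\epsilon,\qquad\max_{|T|\le3k}\|E_{TT}\|\le\theta,\qquad\|\Phi\|^2\le\epsilon^2n/k.\tag{2}$$

For the next two lemmas, apply one step of (1) to a $k$-sparse vector $x$, obtaining $u,w,v$. Write
$$d=x^\star-x,\quad r=\bar y-\Phi x,\quad z=u\odot w,\quad h=x^\star-z,$$
$$D=\|d\|,\quad\xi=\|(Ed)_S\|,\quad Q=\|\bar y-\Phi z\|,\quad U=\|u_{\bar S}\|_{(k)}.$$
When $x=x^p$, we attach the index $p$ to these quantities.

**Lemma 2.** Under (2), the following hold for every $\tau>0$.

**a)** $\|v_{\bar S}\|\le2\theta(Q+U)+\epsilon\sqrt{2\tau\|r\|Q}+3\sigma$.

**b)** $\|x^\star-v\|\le(1+2\epsilon)Q+2\theta U+2\|v_{\bar S}\|+2\sigma$.

**Lemma 3.** Assume (2) and $0<\tau\le1$, and put $\psi=1-\tau+\theta$. Then
$$\|v_{\bar S}\|\le C(\theta\psi+\epsilon\sqrt\psi)D+C\sigma,$$
$$\|x^\star-v\|\le[1-\tau+C(\epsilon+\theta\psi)]D+2\xi+C\sigma.$$

These lemmas lead to the result for ROT.

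**Theorem 1.** Let $A$ be sub-Gaussian and $0<\tau\le1$. Suppose that
$$\rho_1:=(1-\tau)(1+C\beta)+C(\alpha+\beta^{3/2})<1.$$
With probability at least $1-6e^{-t}$, every ROT sequence satisfies
$$\|x^\star-x^p\|\le\rho_1^p\|x^\star-x^0\|+\frac C{1-\rho_1}\frac{\|\nu\|}{\sqrt m}\qquad(p\ge0).\tag{3}$$
If, in addition, $\nu=0$ and $x^\star$ has exactly $k$ nonzero entries, then
$$\limsup_{p\to\infty}\|x^\star-x^p\|^{1/p}\le1-\tau+C\alpha.\tag{4}$$

*Sketch of Proof.* Take $\tau=1$ and $\nu=0$. The large constant $\theta$ acts at first order only on the part of the iterate outside $S$. By Lemma 3, this part is smaller than the previous error by a factor $O(\theta^2+\epsilon\sqrt\theta)$. Hence
$$D_{p+1}\le C(\epsilon+\theta^2)D_p+C(\epsilon^2+\theta^3)D_{p-1},$$
and this recursion has rate $O(\epsilon+\theta^{3/2})$. See Appendix A. $\square$

The pursuit step gives a faster rate and permits large step sizes.

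**Theorem 2.** Let $A$ be sub-Gaussian and $\tau>0$. If $\tau>1$, let $x^0=0$. With probability at least $1-6e^{-t}$, every ROTP sequence satisfies
$$\|x^\star-x^{p+1}\|\le\rho_2\|x^\star-x^p\|+C(1+\tau\beta)\frac{\|\nu\|}{\sqrt m}\qquad(p\ge0),$$
where
$$\rho_2=\max\{1-\tau,0\}(1+C\beta)+C\big(\alpha+\max\{1,\tau\}\beta^2\big).$$

*Sketch of Proof.* The normal equations bound $\|x^p_{\bar S}\|$ by $\theta$ times the current error, which removes the delayed term in the recursion. For $\tau>1$, the weights can undo the long step, and the unused weight can be spread thinly at little cost. See Appendix B. $\square$

We next remove the sub-Gaussian assumption for ROTP. Call $A$ *$(q,B)$-regular* if its entries are i.i.d. with mean zero, variance one and $q$-th absolute moment at most $B$, where $q>4$. Put
$$P_0=C\big((kL)^{-1}+m^{1-q/4}+nm^{1-q/2}\big).$$

**Lemma 4.** Let $A$ be $(q,B)$-regular. With probability at least $1-P_0$, the following hold with $\delta=C\beta\le1/8$.

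**a)** $\|\Phi f\|^2\le(1+\delta)\|f\|^2$ for all $f$ supported in $S$.

**b)** $\|\Phi f\|^2\ge(1-\delta)\|f\|^2$ for all $2k$-sparse $f$.

**c)** $\|f\|^2\le2\|\Phi f\|^2+\delta\|f\|_1^2/k$ for all $f\in\mathbb R^n$.

**Theorem 3.** Let $A$ be $(q,B)$-regular, $\eta=1/m$ and $x^0=0$. With probability at least $1-P_0$, every ROTP sequence satisfies
$$\|x^\star-x^{p+1}\|\le C\beta\|x^\star-x^p\|+C\frac{\|\nu\|}{\sqrt m}\qquad(p\ge0).$$

*Sketch of Proof.* Without an upper RIP bound, we cannot control $U$ as before. We use instead
$$\|z_{\bar S}\|_1^2\le k\langle z_{\bar S},u\rangle=k\langle z_{\bar S},x\rangle+k\langle\Phi z_{\bar S},r\rangle.$$
Since $z$ has a small residual, $\Phi z_{\bar S}$ is close to $\Phi h_S$, which involves only the columns in $S$. See Appendix C. $\square$

We now discuss the resulting tradeoffs, taking $t=k$, $\tau=1$ and $\nu=0$. A factor $\rho$ guarantees relative accuracy $\varepsilon$ after $\lceil\log(1/\varepsilon)/\log(1/\rho)\rceil$ iterations. As $m$ grows, our factor for ROT decreases like $(kL/m)^{3/4}$ up to $m=kL^3$. For ROTP it decreases like $kL/m$ up to $m=kL^2$. Beyond these points both are of order $\sqrt{k/m}$, with no dependence on $n$.

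The gain comes from fixing the support. The theorems of [11] are also stated for a fixed signal, although their proof is uniform over supports. The choice $t=kL$ recovers their order of contraction with failure probability $6e^{-kL}$. For $\tau=1$, any $t=o(kL)$ gives a rate $o(\beta)$ as $\beta\to0$.

Theorem 3 cannot be deduced from an RIP guarantee. Suppose that $\mathbf P(|A_{11}|>s)\asymp s^{-q'}$ for large $s$, with $q'>q$. With probability at least $1-e^{-ck}$, the first row has $k$ entries of magnitude at least $c(n/k)^{1/q'}$. Then $\delta_k<1$ forces $m\ge ck(n/k)^{2/q'}$. For $n=k^2$, $q=7$ and $q'=8$, the RIP needs order $k^{5/4}$ measurements, whereas Theorem 3 needs order $k\log k$.

## IV. Lower Bounds

In this section $A$ has i.i.d. standard Gaussian entries, $\eta=1/m$ and $\nu=0$. The next lemma turns an approximate solution of the subproblem in (1) into an exact one. It is a weighted, sign-constrained analogue of the quotient property of Gaussian matrices [20].

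**Lemma 5.** Let $m\le kL^3$ and $\vartheta=\beta/\sqrt{24}$. With probability at least $1-e^{-m}$, the following holds for every $\bar y\ne0$. Put
$$u=\Phi^T\bar y,\qquad\mu=\vartheta\|\bar y\|/\sqrt k,\qquad J=\{j\notin S:\mu\le u_j\le2\mu\}.$$
Then $|J|\ge2m$. Moreover, let $w'\in[0,1]^n$ be $k$-sparse with
$$\|w'\|_1\le k/2,\qquad\|\bar y-\Phi(u\odot w')\|\le\vartheta^2\|\bar y\|/2.$$
Then there are $\kappa\in[1-6\vartheta^2,1]$ and $\omega\in[0,k/m]^n$, supported in $J\setminus\operatorname{supp}w'$, such that $w=\kappa w'+\omega$ lies in $\mathcal W$ and $\Phi(u\odot w)=\bar y$.

For each algorithm, let $\rho^\star$ be the smallest $\rho$ such that $\|x^\star-x^p\|\le\rho^p\|x^\star\|$ for all $p$, all $x^\star$ supported in $S$, and all sequences generated from $x^0=0$.

**Theorem 4.** With probability at least $1-Ce^{-ck}$, the following hold.

**a)** Up to absolute constants,
$$\rho^\star_{\rm ROT}\asymp\sqrt{\frac km}+\Big(\frac{kL}m\Big)^{3/4},\qquad\rho^\star_{\rm ROTP}\asymp\sqrt{\frac km}+\frac{kL}m.$$

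**b)** There are $x^\star\ne x^0$, both with support $S$, and $\rho\ge\frac18\sqrt{k/m}$, such that the ROT sequence is unique and $\|x^\star-x^p\|=\rho^p\|x^\star-x^0\|$ for all $p$.

*Sketch of Proof.* One choice of signal makes $u^0$ vanish on all but one index of $S$, which gives the term $\sqrt{k/m}$. Lemma 5 gives a minimizer that hides a signal entry of size $c\beta^2$ from ROTP. For ROT, it gives a minimizer with spurious entries of total norm $c\beta^2$, and these cause an error $c\beta^3$ in the second iteration. Part b) follows an eigenvector of $G_{SS}$. See Appendix D. $\square$

Thus, at $\tau=1$ and $t=k$, none of $\rho_1$, $\rho_2$ and the rate in (4) can be reduced in order. The examples for a) act within the first two iterations. As the upper bounds allow, they use signal values that depend on $A$ and unfavorable choices among minimizers. They do not say that every later iteration is equally slow.

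## V. Conclusion and Future Work

We have determined the worst-case contraction factors of ROT and ROTP on a fixed support, up to constants. Both improve on the rate given by restricted isometry constants, and the pursuit step changes the exponent of $kL/m$ from $3/4$ to $1$. We have also shown that ROTP tolerates large step sizes and heavy-tailed matrices.

It remains open whether the term $\beta^{3/2}$ can persist over arbitrarily many ROT iterations, and whether ROT has a guarantee like Theorem 3.

## References

[1] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, 2005.

[2] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, 2006.

[3] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, 2009.

[4] S. Foucart, "Hard thresholding pursuit: an algorithm for compressive sensing," *SIAM J. Numer. Anal.*, 2011.

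[5] Y.-B. Zhao, "Optimal $k$-thresholding algorithms for sparse optimization problems," *SIAM J. Optim.*, 2020.

[6] Y.-B. Zhao and Z.-Q. Luo, "Analysis of optimal thresholding algorithms for compressed sensing," arXiv:1912.10258.

[7] N. Meng and Y.-B. Zhao, "Newton-type optimal thresholding algorithms for sparse optimization problems," arXiv:2104.02371.

[8] N. Meng, Y.-B. Zhao and M. Kočvara, "Partial gradient optimal thresholding algorithms for a class of sparse optimization problems," arXiv:2107.04319.

[9] Z.-F. Sun, J.-C. Zhou and Y.-B. Zhao, "Heavy-ball-based optimal thresholding algorithms for sparse linear inverse problems," arXiv:2305.03247.

[10] S. Oymak, B. Recht and M. Soltanolkotabi, "Sharp time-data tradeoffs for linear inverse problems," arXiv:1507.04793.

[11] J. Xu and X. Zhang, "Data-time tradeoffs for optimal $k$-thresholding algorithms in compressed sensing," arXiv:2110.06460.

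[12] J.-L. Bouchot, S. Foucart and P. Hitczenko, "Hard thresholding pursuit algorithms: number of iterations," *Appl. Comput. Harmon. Anal.*, 2016.

[13] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," arXiv:1401.2188.

[14] R. I. Oliveira, "The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties," arXiv:1312.2903.

[15] S. Foucart and G. Lecué, "An IHT algorithm for sparse recovery from subexponential measurements," *IEEE Signal Process. Lett.*, 2017.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[17] K. Tikhomirov, "Sample covariance matrices of heavy-tailed distributions," arXiv:1606.03557.

[18] S. V. Nagaev, "Large deviations of sums of independent random variables," *Ann. Probab.*, 1979.

[19] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 1989.

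[20] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, 2010.

[21] T. Blumensath and M. E. Davies, "Iterative thresholding for sparse approximations," *J. Fourier Anal. Appl.*, 2008.

## Appendix A: Proof of Theorem 1

Assume (2). Since $d^0$ is supported in $S_0$, and $d^p=d^p_S-x^p_{\bar S}$,
$$\xi_0\le\epsilon D_0,\qquad\xi_p\le\epsilon D_p+\theta\|x^p_{\bar S}\|.\tag{5}$$
Put $\zeta=\epsilon+\theta^{3/2}$. Lemma 3, (5) and $x^p=v^{p-1}$ give
$$D_1\le\kappa_1D_0+C_1\sigma,\qquad D_{p+1}\le\kappa_1D_p+\kappa_2D_{p-1}+C_1\sigma\quad(p\ge1),$$
where $C_1$ is a constant and
$$\kappa_1=(1-\tau)(1+C\theta)+C\zeta,\qquad\kappa_2=C(\theta^2\psi+\epsilon\theta\sqrt\psi).$$
Because $\epsilon\theta\sqrt\psi\le\epsilon^2+\theta^2\psi$, there is a constant $C_2\ge1$ with
$$\kappa_2\le C\big(\epsilon^2+\theta^3+\theta^2(1-\tau)\big)\le C_2\zeta(1-\tau+\zeta).$$
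Choose the constant in $\rho_1$ so that $\rho_1\ge\kappa_1+C_2\zeta$. Then $\kappa_2\le\rho_1(\rho_1-\kappa_1)$. As $\rho_1<1$, this yields
$$\kappa_1\rho_1+\kappa_2\le\rho_1^2,\qquad\kappa_1+\kappa_2\le\rho_1.$$
Induction now gives $D_p\le\rho_1^pD_0+C_1\sigma/(1-\rho_1)$, which is (3).

For (4), we reduce to a gradient iteration on $S$, as is done for IHT in [21]. By (3), $x^p\to x^\star$ and $u^p\to x^\star$. For large $p$ we therefore have $\operatorname{supp}x^p=S$ and $x^{p+1}=z^p_S$. For $i\in S$, $w_i^p=x_i^{p+1}/u_i^p\to1$, so $\sum_{j\notin S}w_j^p\to0$. Since $\|u^p_{\bar S}\|_\infty\le\theta D_p$, it follows that $\|\Phi z^p_{\bar S}\|\le o(1)D_p$.

Comparing $w^p$ with the indicator vector of $S$ gives
$$\|\Phi d^{p+1}\|\le\|\Phi(x^\star-u^p_S)\|+o(1)D_p\le\big(\|I-\tau G_{SS}\|+o(1)\big)\|\Phi d^p\|.$$
The last step uses $x^\star-u_S^p=(I-\tau G_{SS})d^p$ and the fact that $I-\tau G_{SS}$ commutes with $G_{SS}$. Finally, $\|I-\tau G_{SS}\|\le1-\tau+\epsilon$. $\square$

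## Appendix B: Proof of Theorem 2

Assume (2). Let $p\ge1$ and $T=\operatorname{supp}v^{p-1}$. As in [4], the normal equations $(\Phi^Tr^p)_T=0$ give $d^p_T=-(Ed^p+\Phi^T\bar\nu)_T$. Hence
$$\|x^p_{\bar S}\|\le\|d^p_T\|\le\theta D_p+2\sigma.$$
Outside $T$, the vectors $d^p$ and $x^\star-v^{p-1}$ agree. Together with (5), this shows that for all $p\ge0$,
$$D_{p+1}\le(1+2\theta)\|x^\star-v^p\|+3\sigma,\qquad\xi_p\le(\epsilon+\theta^2)D_p+\sigma.\tag{6}$$
For $\tau\le1$, the theorem follows by inserting Lemma 3 into (6).

Let $\tau>1$ and $x=x^p$. Put
$$\tilde u=x+\Phi^Tr=x^\star+Ed+\Phi^T\bar\nu.$$
The vector $\Phi^Tr$ vanishes on $\operatorname{supp}x$. This also holds for $p=0$, since $x^0=0$. Thus $u_j\in\{\tilde u_j,\tau\tilde u_j\}$ for every $j$, and
$$U\le\tau(\theta D+2\sigma).$$

To bound $Q$, choose weights $\hat w_i\in\{1,1/\tau\}$ on $S$ with $u_i\hat w_i=\tilde u_i$. Spread the remaining weight evenly over the indices outside $S\cup\operatorname{supp}x$. There are at least $n/2$ such indices, so each receives at most $2k/n$, and $\hat w\in\mathcal W$. Their contribution to $\Phi(u\odot\hat w)$ has norm at most
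$$(2k/n)\,\tau\|\Phi\|^2\|r\|\le2\tau\epsilon^2\|r\|.$$
By optimality of $w$,
$$Q\le2(\xi+2\sigma)+\sigma+2\tau\epsilon^2\|r\|.$$
We also have $\|r\|\le2D+\sigma$ and $\epsilon\sqrt{2\tau\|r\|Q}\le Q+\tau\epsilon^2\|r\|$. Lemma 2 and (6) now give
$$D_{p+1}\le C(\epsilon+\tau\theta^2)D_p+C(1+\tau\theta)\sigma.\qquad\square$$

## Appendix C: Proof of Theorem 3

Assume a)–c) of Lemma 4. Each iterate $x=x^p$ is the least squares solution on a set $T$ with $|T|\le k$, where $T=\emptyset$ for $p=0$. Let $P$ be the orthogonal projector onto the span of the columns in $T$. Then $\Phi d=(I-P)\Phi x^\star_{S\setminus T}-P\bar\nu$, so a) gives
$$\|\Phi d\|^2\le(1+\delta)\|x^\star_{S\setminus T}\|^2+\sigma^2\le(1+\delta)D^2+\sigma^2.\tag{7}$$
In particular, $\|r\|\le2D+2\sigma$.

We first bound $\|\Phi h\|$. By b), the matrix $M=G-(1-\delta)I$ is positive semidefinite on vectors supported in $S\cup T$. By (7), $d^TMd\le2\delta D^2+\sigma^2$. By a), $f^TMf\le2\delta$ for unit vectors $f$ supported in $S$. The Cauchy–Schwarz inequality for $M$ yields
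$$\|(Md)_S\|\le\sqrt{2\delta(2\delta D^2+\sigma^2)}\le2\delta D+\sigma.$$
Since $u-x^\star=Md-\delta d+\Phi^T\bar\nu$, we get $\|(u-x^\star)_S\|\le3\delta D+3\sigma$. Comparing $w$ with the indicator vector of $S$,
$$\|\Phi h\|\le\|\Phi(u-x^\star)_S\|+2\sigma\le N:=6\delta D+8\sigma.$$

Next we bound $H=\|h\|$. From $\Phi z_{\bar S}=\Phi h_S-\Phi h$ we have $\|\Phi z_{\bar S}\|\le2H+N$. Also $\|z_{\bar S}\|\le H$ and $\|x_{\bar S}\|\le D$. By Cauchy–Schwarz and $\sum_jw_j=k$,
$$\frac{\|z_{\bar S}\|_1^2}k\le\sum_{j\notin S}w_ju_j^2=\langle z_{\bar S},x\rangle+\langle\Phi z_{\bar S},r\rangle\le5(H+N)(D+\sigma).$$
Hence $\|h\|_1^2/k\le2H^2+10(H+N)(D+\sigma)$. Apply c) to $h$ and use $10\delta(D+\sigma)\le2N$:
$$H^2\le2N^2+2\delta H^2+2N(H+N).$$
As $\delta\le1/8$, this gives $\frac34H^2\le2NH+4N^2$, and so $H\le4N$.

Finally, let $T'=\operatorname{supp}v$. Since $v$ is a best $k$-term approximation of $z$,
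$$\|x^\star_{S\setminus T'}\|\le\|x^\star-v\|\le2H.$$
By b) and (7) for the next iterate, $(1-\delta)D_{p+1}^2\le4(1+\delta)H^2+\sigma^2$. Therefore
$$D_{p+1}\le3H+2\sigma\le72\delta D_p+98\sigma.\qquad\square$$

## Appendix D: Proof of Theorem 4

We may assume $k\ge4$, and that (2) holds with $t=k$. The upper bounds are Theorems 1 and 2. Label the indices so that $S=\{1,\dots,k\}$, put $S'=S\setminus\{1\}$, and let $e_i$ be the standard basis vectors.

**The term $\sqrt{k/m}$.** Let $a_1=Ae_1$ and $Z=\|(A^Ta_1)_{S'}\|/\|a_1\|$. Let $f$ be the unit vector in the direction of $(A^Ta_1)_{S'}$. Then $Z^2\sim\chi^2_{k-1}$ and
$$Af=Za_1/\|a_1\|+g.$$
Conditionally on $a_1$ and $(A^Ta_1)_{S'}$, the vector $g$ is standard Gaussian on $a_1^\perp$. By Gaussian concentration, with probability at least $1-Ce^{-ck}$,
$$\tfrac12\sqrt k\le Z\le2\sqrt k,\qquad\big|\|a_1\|-\sqrt m\big|\le\tfrac18\sqrt k,\qquad\|g\|\le\sqrt m+\tfrac18\sqrt k.$$
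Consequently $\|G_{S'1}\|=\|a_1\|Z/m\ge\frac14\sqrt{k/m}$, and
$$\lambda_{\min}(G_{SS})\le\frac{\|A(e_1-f)\|^2}{2m}=\frac{(\|a_1\|-Z)^2+\|g\|^2}{2m}\le1-\tfrac18\sqrt{k/m}.\tag{8}$$

Take $x^\star=G_{SS}^{-1}e_1$, extended by zero. Then $u^0_S=e_1$, so $x^1_{S'}=0$ for both algorithms. The identity $G_{S'S'}x^\star_{S'}=-x_1^\star G_{S'1}$ gives $\|x^\star_{S'}\|\ge\frac18\sqrt{k/m}\,|x^\star_1|$. Hence
$$\|x^\star-x^1\|\ge\|x^\star_{S'}\|\ge\tfrac19\sqrt{k/m}\,\|x^\star\|.$$

This proves a) when $\beta^{3/2}\le\sqrt{k/m}$. Otherwise $\beta L\ge1$. Then $m\le kL^3$, so Lemma 5 applies, and $L\ge1/\beta$ exceeds any prescribed constant by our standing assumption. Each column has $\|\phi_i\|\ge1$ with probability at least $c$, independently of the others. So with probability at least $1-e^{-ck}$ we can relabel $S$ so that $\|\phi_1\|\ge1$.

**The term $\beta^2$ for ROTP.** Take $x^\star=e_1+se_2$, where $|s|=\vartheta^2/4$ and $s\langle\phi_1,\phi_2\rangle\ge0$. Then $\|\bar y\|\ge1$, and $u=u^0$ has $u_1\ge1$. The weight vector $w'=e_1/u_1$ has residual $|s|\|\phi_2\|\le\vartheta^2\|\bar y\|/2$. Lemma 5 provides a minimizer with $w_2=0$. Thus $x_2^1=0$ and $\|x^\star-x^1\|\ge\vartheta^2\|x^\star\|/8$.

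**The term $\beta^{3/2}$ for ROT.** Take $x^\star=e_1$, so that $\bar y=\phi_1$ and $u_j=\langle\phi_j,\phi_1\rangle$. Choose $T\subseteq J$ with $|T|=k-1$. Set $w'_1=1/u_1$, $w'_j=\vartheta/8$ on $T$, and $w'_j=0$ elsewhere. Then $\|w'\|_1\le k/2$, and the residual is
$$\tfrac\vartheta8\|\Phi u_T\|\le\tfrac\vartheta4\|u_T\|\le\vartheta^2\|\bar y\|/2.$$
Use the minimizer $w$ from Lemma 5, for which $\kappa\ge1/2$. The first entry of $u\odot w$ is $\kappa$, and its entries on $T$ are at least $\vartheta\mu/16$. All other entries have magnitude at most $2\mu k/m\le2\vartheta^2\mu$, which is smaller than both. Therefore
$$x^1=\kappa e_1+\tfrac{\kappa\vartheta}8u_T.$$
Since $\|u_T\|^2\ge\vartheta^2/2$, the next gradient step gives
$$u^1_1=1+(1-\kappa)(\|\phi_1\|^2-1)-\tfrac{\kappa\vartheta}8\|u_T\|^2\le1+6\vartheta^2\epsilon-\frac{\vartheta^3}{32}\le1-\frac{\vartheta^3}{64}.$$
The last inequality holds because $\epsilon=C_0\vartheta\sqrt{24/L}$ and $L$ is large. For any choice of weights, the first entry of the iterate $x^2$ is at most $\max\{u_1^1,0\}$. Hence $(\rho^\star_{\rm ROT})^2\ge\vartheta^3/64$, which completes a).

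**Part b).** Let $x^\star$ be a unit eigenvector of $G_{SS}$ for its smallest eigenvalue $\lambda$. By rotation invariance, almost surely none of its $k$ entries vanishes. Put $\rho=1-\lambda$. By (2) and (8), $\frac18\sqrt{k/m}\le\rho\le\frac14$.

If $x=(1-s)x^\star$, then $u_S=(1-\rho s)x^\star$ and $u_{\bar S}=s(Gx^\star)_{\bar S}$. At the indicator vector of $S$, the negative gradient of $w\mapsto\frac12\|\bar y-\Phi(u\odot w)\|^2$ has entries
$$(1-\rho s)\rho s\lambda(x_i^\star)^2\quad(i\in S),\qquad\rho s^2(Gx^\star)_j^2\quad(j\notin S).$$
There is $s_0>0$ such that, for $0<s\le s_0$, every entry on $S$ strictly exceeds every entry off $S$. By convexity, the indicator vector of $S$ is then the unique minimizer, and the next iterate is $(1-\rho s)x^\star$. Taking $x^0=(1-s)x^\star$ with $0<s<\min\{s_0,1\}$ proves b). $\square$

## Appendix E: Proof of Lemmas

### A. Proof of Lemma 1

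For the first bound, apply Fact 1 to $S_0$ with $s=t$. For the second, apply it with $s=4kL$ to each of the at most $e^{3kL}$ sets of size $3k$. For the third, apply it to all $n$ columns with $s=t$, which gives $\|\Phi\|^2\le Cn/m\le C\alpha^2n/k$. $\square$

### B. Proof of Lemma 2

The vertices of $\mathcal W$ are the indicator vectors of $k$-element sets. So $z_{\bar S}$ is a convex combination of $k$-sparse vectors of norm at most $U$, and $\|Ez_{\bar S}\|_{(k)}\le\theta U$.

We have $h=h_S-z_{\bar S}$, $h_S=(\Phi^T\Phi h)_S-(Eh)_S$ and $\|\Phi h\|\le Q+\sigma$. Therefore
$$(1-\epsilon)\|h_S\|\le\sqrt{1+\epsilon}\,(Q+\sigma)+\theta U.$$
As $\epsilon\le\theta\le1/4$, it follows that
$$\|h_S\|\le(1+2\epsilon)Q+2\theta U+2\sigma,\qquad\|Eh\|_{(k)}\le\theta(\|h_S\|+U)\le2\theta(Q+U)+\sigma.\tag{9}$$
Let $T$ be the set of $k$ indices kept by $\mathcal H_k$, so that $v=z_T$.

**Part a).** Put $g=\Phi^T(\bar y-\Phi z)=h+Eh+\Phi^T\bar\nu$. If $w_i>0$ and $w_j<1$, then moving weight from $i$ to $j$ cannot reduce the residual. Hence $u_ig_i\ge u_jg_j$.

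The set $F=\{j:w_j<1,\ x_j=0\}$ has at least $n-2k\ge n/2$ elements, and $u_F=\tau(\Phi^Tr)_F$. Averaging over $j\in F$ shows that, whenever $w_i>0$,
$$u_ig_i\ge-\frac2n\tau\|\Phi\|^2\|r\|Q\ge-\frac{2\tau\epsilon^2}k\|r\|Q.$$
Multiply by $w_i$ and sum over $i\in T\setminus S$ to get $\langle v_{\bar S},g\rangle\ge-2\tau\epsilon^2\|r\|Q$. Since $h=-v$ on $T\setminus S$ and $\|\Phi^T\bar\nu\|_{(k)}\le2\sigma$,
$$\|v_{\bar S}\|^2\le\|v_{\bar S}\|\big(\|Eh\|_{(k)}+2\sigma\big)+2\tau\epsilon^2\|r\|Q.$$
Solving this quadratic inequality and using (9) proves a).

**Part b).** We have $x^\star-v=h_S+z_{S\setminus T}-z_{T\setminus S}$. The choice of $T$ gives $\|z_{S\setminus T}\|\le\|z_{T\setminus S}\|=\|v_{\bar S}\|$. Now apply (9). $\square$

### C. Proof of Lemma 3

The identity $x^\star-u=(1-\tau)d-\tau Ed-\tau\Phi^T\bar\nu$ gives $U\le\psi D+2\sigma$. Comparing $w$ with the indicator vector of $S$, as in [5], gives
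$$Q\le\sqrt{1+\epsilon}\,\big((1-\tau)D+\xi+2\sigma\big)+\sigma.\tag{10}$$
Since $\xi\le\theta D$, we have $Q\le2\psi D+4\sigma$. Together with $\|r\|\le2D+\sigma$, this yields
$$\epsilon\sqrt{\|r\|Q}\le C\epsilon\big(\sqrt\psi\,D+\sqrt{D\sigma}+\sigma\big)\le C(\epsilon\sqrt\psi+\epsilon^2)D+C\sigma.$$
As $\epsilon^2\le\theta\psi$, Lemma 2 a) gives the first claim. The second follows by inserting the first claim, (10) and the bound on $U$ into Lemma 2 b). $\square$

### D. Proof of Lemma 4

By the Marcinkiewicz–Zygmund inequality, all unit marginals of a row of $A$ have $q$-th moment at most $C$. So Fact 2 applies to every set of columns.

**Part a).** Enlarge $S$ to a fixed set of size $\ell=\lceil kL\rceil\le m/2$. Apply Fact 3 with $s=\sqrt{m\ell}$ and take a union bound over the rows. With probability at least $1-Cm^{1-q/4}$, all rows restricted to this set have squared norm at most $2\sqrt{m\ell}$. Fact 2 b) then gives $\|E_{SS}\|\le C\beta$, with additional failure probability $1/\ell$.

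**Part b).** For $k\le\ell\le n$ there are at most $e^{\ell L}$ supports of size $\ell$. By Fact 2 a) with $s=2\ell L$, with probability at least $1-2e^{-kL}$,
$$\|\Phi f\|^2\ge\big(1-C\sqrt{\ell L/m}\big)\|f\|^2\quad\text{for all $\ell$-sparse }f.\tag{11}$$
Take $\ell=2k$.

**Part c).** We use Maurey's sampling argument, as in [13], [14]. Take $\ell=\lceil k/\beta\rceil$ in (11). Then $\ell L/m\le2\beta$, so the factor in (11) is at least $1/2$. By Fact 3, $\max_j\|\phi_j\|^2\le2$ with probability at least $1-Cnm^{1-q/2}$.

Given $f\ne0$, consider the random vector equal to $\|f\|_1\operatorname{sign}(f_j)e_j$ with probability $|f_j|/\|f\|_1$. Let $V$ be the average of $\ell$ independent copies. It is $\ell$-sparse and has mean $f$, so
$$\|f\|^2\le\mathbf E\|V\|^2\le2\mathbf E\|\Phi V\|^2\le2\|\Phi f\|^2+\frac{4\|f\|_1^2}\ell\le2\|\Phi f\|^2+\frac{4\beta}k\|f\|_1^2.\qquad\square$$

### E. Proof of Lemma 5

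Since $CkL\le m\le kL^3$, the number $L$ is large and $n/m\ge e^{L-1}/L^3\ge e^{L/2}$. Put $\gamma=\sqrt{L/24}\ge2$ and $a_j=\sqrt m\,\phi_j$. For orthonormal $f,f'\in\mathbb R^m$, the event
$$\gamma\le\langle a_j,f\rangle\le2\gamma,\qquad\langle a_j,f'\rangle\ge\gamma\tag{12}$$
has probability at least $e^{-(\gamma+1)^2}/(2\pi)\ge e^{-3\gamma^2}=e^{-L/8}$. Apply Fact 4 with $s=m$. With probability at least $1-e^{-m}$, for every such pair the number of $j\notin S$ satisfying (12) is at least
$$(n-k)\big(e^{-L/8}-Ce^{-L/4}\big)\ge2m.$$
Take $f=\bar y/\|\bar y\|$. The first condition in (12) then says that $j\in J$, so $|J|\ge2m$.

For $W\in[k/2,k]$, let $\Omega_W$ be the set of $\omega\in[0,k/m]^n$ that are supported in $J\setminus\operatorname{supp}w'$ and have sum $W$. Since $\vartheta^2=k\gamma^2/m$, every $\omega\in\Omega_W$ satisfies
$$\tfrac12\vartheta^2\|\bar y\|\le\langle f,\Phi(u\odot\omega)\rangle\le4\vartheta^2\|\bar y\|.\tag{13}$$
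Given a unit vector $f'\perp f$, put weight $W/m$ on $m$ indices outside $S\cup\operatorname{supp}w'$ that satisfy (12). This gives $\omega\in\Omega_W$ with
$$\langle f',\Phi(u\odot\omega)\rangle\ge\vartheta^2\|\bar y\|/2.$$
By the separation theorem, the projection of the compact convex set $\{\Phi(u\odot\omega):\omega\in\Omega_W\}$ onto $f^\perp$ contains the centered ball of radius $\vartheta^2\|\bar y\|/2$.

The projection of $\Phi(u\odot w')$ onto $f^\perp$ lies in this ball. We can therefore choose $\omega^0\in\Omega_k$ and $\omega^1\in\Omega_{k-\|w'\|_1}$ such that
$$\Phi(u\odot\omega^0)=s_0\bar y,\qquad\Phi\big(u\odot(w'+\omega^1)\big)=s_1\bar y.$$
By (13) and the hypothesis on $w'$, we have $0\le s_0\le4\vartheta^2$ and $1\le s_1\le1+5\vartheta^2$. Put $\kappa=(1-s_0)/(s_1-s_0)$, which lies in $[1-6\vartheta^2,1]$ because $\vartheta^2\le1/24$. Then
$$w=\kappa(w'+\omega^1)+(1-\kappa)\omega^0$$
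has all the required properties. $\square$
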